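# Efficient Monte Carlo estimation for ill-conditioned Gaussian vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Kahalé (2019) estimates $E(h(X))$, where $X$ is a $d$-dimensional Gaussian vector with correlation matrix $V$, by averaging $h$ along a Markov chain whose steps take $O(d)$ time. The spectral gap of this chain is proportional to the smallest eigenvalue of $V$, and so it can be arbitrarily small. We show that broad classes of functions are insensitive to this gap. If the correlations are non-negative, every monotone function has integrated autocorrelation time at most $2d-1$. For general $V$, we calculate the worst case over monotone functions exactly, and we prove a corresponding Chernoff bound. For every $V$, maxima and indicators of exceedance events of probability at most $1/2$ have autocorrelation time $O(d)$. For Lipschitz functions, we improve the known bound on the asymptotic variance by a factor of order $d$. We also bound the mean square error after $n$ steps from the origin. For the maximum it is $O(d\ln(d)/n)$, which is tight.

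## 1 Introduction

Option prices, expected maxima of random fields and multivariate normal probabilities all have the form $m=E(h(X))$, with $X\sim N(0,V)$. Throughout, $V$ is a positive definite $d\times d$ matrix with unit diagonal, $d\ge2$, and $h$ is a Borel function with $\Sigma^2=\mathrm{Var}(h(X))<\infty$. Standard Monte Carlo spends $\Theta(d^3)$ time on a Cholesky factor of $V$, and then $\Theta(d^2)$ time per sample.

Kahalé (2019) avoids the factorization by using the recursion
$$X_{n+1}=X_n+(g_n-X_n(i_n))\,Ve_{i_n},\qquad X_0=0. \tag{1.1}$$
Here $e_1,\dots,e_d$ is the canonical basis and $X_n(i)$ is the $i$-th coordinate of $X_n$. The $i_n$ are uniform on $\{1,\dots,d\}$, the $g_n$ are standard Gaussian, and all these variables are independent. In geostatistics, this update is known as the propagative Gibbs sampler (Lantuéjoul and Desassis 2012). Let $(X'_n)$ follow the same recursion, with the same $i_n$ and $g_n$, from an independent $X_0'\sim N(0,V)$. This second chain is stationary. Set
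$$\hat m_n=\frac1n\sum_{j=0}^{n-1}h(X_j),\qquad \hat m_n'=\frac1n\sum_{j=0}^{n-1}h(X'_j),$$
$$\mathrm{MSE}(n)=E((\hat m_n-m)^2),\qquad c(h)=\lim_{n\to\infty}n\,\mathrm{Var}(\hat m'_n).$$
The ratio $c(h)/\Sigma^2$ is the integrated autocorrelation time of $h$, that is, the number of steps worth one independent sample. Under a generalized Lipschitz condition, Kahalé shows that $n\,\mathrm{MSE}(n)\to c(h)$.

Let $\lambda$ be the smallest eigenvalue of $V$. The sequence $(V^{-1}X_n)$ is the random scan Gibbs sampler for $N(0,V^{-1})$, whose spectral gap is $\lambda/d$ (Amit 1996). Thus the largest autocorrelation time over all $h$ is $2d/\lambda-1$. Kahalé's bound for orthant probabilities is likewise proportional to $1/\lambda$. His bound $n\,\mathrm{MSE}(n)\le18\kappa^2d^2$ for $\kappa$-Lipschitz functions is free of $\lambda$, but for the maximum function it only guarantees a running time of order $d^3$. In spatial models without a nugget effect, $\lambda$ tends to $0$ as soon as two sites approach each other.

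This paper asks whether the functions that one wants to integrate are actually slowed down by a small $\lambda$. Kahalé's three examples (a basket option, an orthant indicator and the maximum) are all, up to sign, *monotone*, meaning non-decreasing in each coordinate. We show that monotone functions are governed by
$$\lambda_+=\min\{x^TVx:\ \|x\|=1,\ x_i\ge0\text{ for all }i\}.$$
We have $\lambda\le\lambda_+\le1$. If the entries of $V$ are non-negative, then $\lambda_+=1$, however small $\lambda$ is.

Section 3 proves that, for every $V$,
$$\max_{h\text{ monotone},\ \Sigma>0}\ \frac{c(h)}{\Sigma^2}=\frac{2d}{\lambda_+}-1. \tag{1.2}$$
It also gives three bounds that need no condition on $V$. We have $c(h)\le 2d\kappa^2$ for $\kappa$-Lipschitz functions, $c(h)\le8d\Sigma^2$ for maxima, and $c(h)\le2dm$ for the indicator of the complement of a box. Section 4 shows that averages of bounded monotone functions along the stationary chain satisfy a Chernoff bound with effective sample size $\lambda_+n/(8d)$. Section 5 treats the chain started at $0$. For the maximum, it replaces the bound $18d^2/n$ on $\mathrm{MSE}(n)$ with $37d\lceil\ln d\rceil/n$, and shows that this order is tight. For box probabilities, it gives a bound of order $d/n$, up to logarithmic factors, uniformly in $V$. Section 6 contains examples.

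The closest subsequent work is that of Kahalé (2023), who combines randomized dimension reduction with a spectral decomposition of $V$. For $\kappa$-Lipschitz functions, his bound on the product of variance and running time has order $\kappa^2d(\sum_i\sqrt{\lambda_i})^2$, where the $\lambda_i$ are the eigenvalues of $V$. This lies between $\kappa^2d^2$ and $\kappa^2d^3$. We obtain $O(\kappa^2d^2)$ for every spectrum. Kahalé (2022) constructs unbiased versions of $\hat m_n$ with nearly the same asymptotic efficiency. The geometric rates for Gibbs samplers in Ascolani, Lavenant and Zanella (2024), and for their polynomial accelerations in Fox and Parker (2017), depend on a condition number. The Chernoff bounds of Gillman (1998) and Lezaud (1998) depend on the spectral gap, and those of Wang and Wu (2014) on a Dobrushin-type condition. Rabinovich, Ramdas, Jordan and Wainwright (2016) develop the general idea that a given function can concentrate long before the chain mixes.

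Our proofs use the duality of Kipnis and Varadhan (1986), the Föllmer drift (see Lehec 2013), and a stopping argument of the kind used for Hellinger processes (Jacod and Shiryaev 2003). Lemma 4.1 is a restricted form of the transportation-information inequalities of Guillin, Léonard, Wu and Yao (2009). Three lemmas are proved in the appendix.

## 2 Notation and a general variance bound

Let $g$ denote a standard Gaussian variable. Let $L^2$ be the space of square-integrable functions under $N(0,V)$, with inner product $\langle\cdot,\cdot\rangle$. For $\psi\in L^2$, set
$$\Pi_i\psi(x)=E(\psi(x+(g-x_i)Ve_i)).$$
Since $X(i)$ is independent of $X-X(i)Ve_i$, the operator $\Pi_i$ is the conditional expectation given $X-X(i)Ve_i$. It is therefore the orthogonal projection onto the functions that are constant in the direction $Ve_i$. The transition operator of the chain is $P=d^{-1}\sum_i\Pi_i$. It is self-adjoint, and $0\le P\le I$. Define
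$$\mathcal E_i(\psi)=\langle\psi-\Pi_i\psi,\psi-\Pi_i\psi\rangle,\qquad \mathcal E(\psi)=\sum_{i=1}^d\mathcal E_i(\psi)=d\,\langle\psi,(I-P)\psi\rangle.$$
We write $\partial_i$ for the derivative in the direction $e_i$, and $D_i=e_i^TV\nabla$ for the derivative in the direction $Ve_i$. As $V_{ii}=1$, the Cauchy–Schwarz inequality gives
$$(e_i^TVy)^2\le y^TVy\qquad(y\in\mathbb R^d). \tag{2.1}$$

Let $(B_t)_{0\le t\le1}$ be a Brownian motion with $\mathrm{Cov}(B_t)=tV$, and let $S_t\psi(x)=E(\psi(x+\sqrt{1-t}\,X))$. The function $S_t\psi$ is smooth for $t<1$, and $S_t\psi(B_t)$ is the continuous martingale with terminal value $\psi(B_1)$. By Itô's formula and isometry,
$$\mathrm{Cov}(h(X),\psi(X))=E\int_0^1(\nabla S_th)^TV\,\nabla S_t\psi\,dt=\sum_{i=1}^dE\int_0^1(\partial_iS_th)(D_iS_t\psi)\,dt. \tag{2.2}$$
Here and below, such integrands are evaluated at $B_t$.

Our argument rests on the asymmetric form of (2.2). All of $V$ is assigned to $\psi$, and the resulting directions $Ve_i$ are exactly those in which the chain moves.

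**Lemma 2.1.** *For $\psi\in L^2$, we have $E\int_0^1(D_iS_t\psi)^2dt\le\mathcal E_i(\psi)$.*

*Proof.* Let $\phi=\psi-\Pi_i\psi$. Since $S_t\Pi_i\psi$ is constant in the direction $Ve_i$, we have $D_iS_t\psi=D_iS_t\phi$. By (2.1) and (2.2),
$$E\int_0^1(D_iS_t\phi)^2dt\le E\int_0^1(\nabla S_t\phi)^TV\,\nabla S_t\phi\,dt=\mathrm{Var}(\phi(X))=\mathcal E_i(\psi).\qquad\square$$

Define
$$\Gamma(h)=E\int_0^1\|\nabla S_th\|^2dt.$$

**Lemma 2.2.** *The sequence $n\,\mathrm{Var}(\hat m'_n)$ is non-decreasing, and its limit satisfies*
$$c(h)\le2d\,\Gamma(h)-\Sigma^2.$$
*Equality holds if $h$ is linear.*

*Proof.* Let $\bar h=h-m$ and $\gamma_j=\langle\bar h,P^j\bar h\rangle\ge0$. Then
$$n\,\mathrm{Var}(\hat m'_n)=\Sigma^2+2\sum_{j=1}^{n-1}(1-j/n)\gamma_j,$$
which increases to $2\sum_{j\ge0}\gamma_j-\Sigma^2$. Fix $k$, and let $\psi=\sum_{j<k}P^j\bar h$ and $\sigma_k=\sum_{j<k}\gamma_j=\langle\bar h,\psi\rangle$. We have
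$$\mathcal E(\psi)=d\,\langle\psi,\bar h-P^k\bar h\rangle\le d\sigma_k.$$
By (2.2), the Cauchy–Schwarz inequality and Lemma 2.1, $\sigma_k^2\le\Gamma(h)\mathcal E(\psi)$. Hence $\sigma_k\le d\,\Gamma(h)$, which gives the bound.

If $h(x)=a^Tx$, then $\Gamma(h)=\|a\|^2$ and $P^jh(x)=a^T(I-V/d)^jx$. Thus $\sum_j\gamma_j=\sum_ja^T(I-V/d)^jVa=d\|a\|^2$. $\square$

## 3 Upper bounds on the asymptotic variance

Two further lemmas will handle correlations of arbitrary sign.

**Lemma 3.1.** *Let $h,h_1,\dots,h_d$ have at most polynomial growth. If $\partial_ih=D_ih_i$ in the sense of distributions for every $i$, then $\Gamma(h)\le\sum_i\mathcal E_i(h_i)$.*

*Proof.* Convolution with a Gaussian density commutes with derivatives of tempered distributions, so $\partial_iS_th=D_iS_th_i$. Apply Lemma 2.1 to $h_i$ and sum over $i$. $\square$

**Lemma 3.2.** *For $u\in\mathbb R$, we have $\mathrm{Var}((g-u)^+)\le4\Pr(g>u)\,\mathrm{Var}(g\mid g>u)$.*

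A *box* is a product of $d$ open intervals, bounded or not.

**Theorem 3.1.** *The following bounds hold for $c(h)$, and hence for $n\,\mathrm{Var}(\hat m_n')$ for all $n\ge1$.*

*(a) If $h$ is locally Lipschitz and $E(\|\nabla h(X)\|^2)\le\kappa^2$, then $c(h)\le2d\kappa^2-\Sigma^2$.*

*(b) If $h$ is monotone, then $c(h)\le(2d/\lambda_+-1)\Sigma^2$.*

*(c) If $h(x)=\max_i(x_i+a_i)$, with $a\in\mathbb R^d$, then $c(h)\le(8d-1)\Sigma^2$.*

*(d) If $h$ is the indicator of the complement of a box, then $c(h)\le2dm-\Sigma^2$.*

*For every $V$, the bounds (a) and (b) are attained by linear functions.*

*Proof.* By Lemma 2.2, it suffices to bound $\Gamma(h)$.

(a) We have $\nabla S_th=S_t\nabla h$, and so $\Gamma(h)\le\kappa^2$ by Jensen's inequality. The bound is attained by $h(x)=a^Tx$ with $\|a\|=\kappa$.

(b) The function $S_th$ is monotone, so its gradient has non-negative coordinates. By (2.2),
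$$\Sigma^2=E\int_0^1(\nabla S_th)^TV\,\nabla S_th\,dt\ge\lambda_+\Gamma(h).$$
The bound is attained by $h(x)=a^Tx$, where $a$ is a minimizer in the definition of $\lambda_+$. This proves (1.2).

(c) Positive definiteness gives $V_{ik}<1$ for $k\ne i$. Let
$$u_i(x)=\max_{k\ne i}\frac{x_k-V_{ik}x_i+a_k-a_i}{1-V_{ik}}.$$
The function $u_i$ is constant in the direction $Ve_i$. Furthermore, $i$ is the unique maximizing index in $h(x)$ if and only if $x_i>u_i(x)$. Set $h_i(x)=(x_i-u_i(x))^+$. Both $h$ and $h_i$ are Lipschitz, and
$$\partial_ih=1_{\{x_i>u_i(x)\}}=D_ih_i$$
almost everywhere.

Conditionally on $X-X(i)Ve_i$, the value $u=u_i(X)$ is fixed and $X(i)$ is standard Gaussian. By Lemma 3.2, the conditional variance of $h_i(X)$ is at most
$$4\Pr(g>u)\,\mathrm{Var}(g\mid g>u)\le4E\big((g+a_i-m)^21_{\{g>u\}}\big).$$
Since $h(X)=X(i)+a_i$ when $X(i)>u_i(X)$, it follows that
$$\mathcal E_i(h_i)\le4E\big((h(X)-m)^21_{\{X(i)>u_i(X)\}}\big).$$
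These $d$ events are disjoint, so Lemma 3.1 gives $\Gamma(h)\le4\Sigma^2$.

(d) We may assume that the box $\prod_k(a_k,b_k)$ is non-empty. We use the outward cylinders over its faces, as Nazarov (2003) does to bound Gaussian perimeters. Let $F_i^+$ be the set of points $y$ with $y_i=b_i$ and $y_k\in(a_k,b_k)$ for $k\ne i$. Define $F_i^-$ in the same way with $y_i=a_i$. A face at infinity is empty. Let $h_i$ be the indicator of
$$A_i=\{y+sVe_i:y\in F_i^+,\ s>0\}\cup\{y-sVe_i:y\in F_i^-,\ s>0\}.$$
The distribution $\partial_ih$ equals Lebesgue measure on $F_i^+$ minus Lebesgue measure on $F_i^-$. So does $D_ih_i$, because $V_{ii}=1$ and the maps $(y,s)\mapsto y\pm sVe_i$ therefore preserve volume.

Let $x=y\pm sVe_i\in A_i$. The distance from $x_i$ to $(a_i,b_i)$ is $s$. For $k\ne i$, the distance from $x_k$ to $(a_k,b_k)$ is at most $s|V_{ik}|<s$. Thus $x$ lies outside the box and determines $i$, so the sets $A_i$ are disjoint. By Lemma 3.1,
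$$\Gamma(h)\le\sum_i\mathcal E_i(h_i)\le\sum_i\Pr(X\in A_i)\le m.\qquad\square$$

In (d), $\Sigma^2=m(1-m)$, so the autocorrelation time is at most $2d/(1-m)-1$. This is sharp as $m\to0$, since the autocorrelation time of $1_{\{x_1\ge b\}}$ equals $2d-1$ when $V=I$.

## 4 A Chernoff bound

A variance bound only controls small perturbations of $N(0,V)$. The next lemma controls the expectation of a monotone function under an arbitrary density proportional to $\psi^2$.

**Lemma 4.1.** *Let $h$ be monotone with values in $[0,1]$. Let $|\theta|\le1$ and $\Lambda=\ln E(e^{\theta h(X)})$. For every $\psi\in L^2$,*
$$\langle\psi,(\theta h-\Lambda)\psi\rangle\le\frac8{\lambda_+}\,\mathcal E(\psi).$$

**Theorem 4.1.** *Let $h$ be monotone with values in $[0,1]$, and set $N=\lambda_+n/(8d)$. For $|\theta|\le1$,*
$$E(e^{N\theta\hat m'_n})\le\big(E(e^{\theta h(X)})\big)^N. \tag{4.1}$$
*Furthermore, for $\epsilon>0$,*
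$$\Pr(|\hat m'_n-m|\ge\epsilon)\le2\exp\Big(-\frac{N\epsilon^2}{4\Sigma^2+2\epsilon}\Big). \tag{4.2}$$

When $N$ is an integer, the right-hand side of (4.1) is the moment generating function of a sum of $N$ independent copies of $h(X)$.

*Proof.* Let $\alpha=\lambda_+/(8d)$ and $q=\exp(\alpha(\theta h-\Lambda)/2)$. We identify a bounded function with the operator of multiplication by it. Lemma 4.1 states that $\alpha(\theta h-\Lambda)\le I-P$. Hence
$$0\le P\le1-\alpha(\theta h-\Lambda)\le q^{-2},$$
and so $0\le qPq\le I$. By stationarity and the Markov property,
$$E\Big(\prod_{j=0}^{n-1}q(X'_j)^2\Big)=\langle q,(qPq)^{n-1}q\rangle\le\langle q,q\rangle\le\big(E(e^{\theta h(X)-\Lambda})\big)^\alpha=1.$$
The last inequality is Jensen's, since $\alpha\le1$. This proves (4.1).

As $e^y\le1+y+y^2$ for $|y|\le1$, we have $\Lambda\le\theta m+\theta^2\Sigma^2$. Markov's inequality with $\theta=\pm\epsilon/(2\Sigma^2+\epsilon)$ now yields (4.2). $\square$

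## 5 The mean square error from the origin

Let $\iota=(i_j)_{j\ge0}$ and $R_n=X'_n-X_n$. Given $\iota$, the vector $X_n$ is linear in the $g_j$, and $R_n$ is linear in $X'_0$. They are therefore conditionally independent centered Gaussian vectors. Each update preserves $N(0,V)$, so their sum $X_n'$ has conditional law $N(0,V)$. In particular, $X'_n$ is independent of $\iota$, and $\mathrm{Cov}(X_n\mid\iota)\le V$.

Kahalé (2019) shows that $E(\|R_n\|^2)\le d^2/n$. We need bounds on the individual coordinates. The first one below is close to known bounds for noiseless stochastic gradient descent under a source condition (Berthier, Bach and Gaillard 2020).

**Lemma 5.1.** *For $n\ge0$, $1\le i\le d$ and $L\ge1$,*
$$E(R_n(i)^2)\le\frac d{n+1},\qquad \Pr\Big(\|R_n\|_\infty>22L\sqrt{\frac d{n+1}}\Big)\le2de^{-L}.$$

We also use Nazarov's inequality, in the form proved by Chernozhukov, Chetverikov and Kato (2017). Let $Y$ be a centered, possibly degenerate, Gaussian vector in $\mathbb R^k$ with unit variances, and let $\mathbf 1$ be the vector of ones. Then, for $y\in\mathbb R^k$ and $\eta>0$,
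$$\Pr(Y\le y+\eta\mathbf 1)-\Pr(Y\le y)\le\eta(\sqrt{2\ln k}+2). \tag{5.1}$$

Let $\mu$ be the minimum of $p^TVp$ over probability vectors $p$. Then $\mu>0$ and $\min_{i,k}V_{ik}\le\mu\le\lambda_+$.

**Theorem 5.1.** *There is an absolute constant $C$ such that the following hold for every $V$ and $n\ge d$.*

*(a) If $h(x)=\max_i(x_i+a_i)$, then $\mathrm{MSE}(n)\le37d\lceil\ln d\rceil/n$.*

*(b) If $h$ is the indicator of a box or of its complement, then $\mathrm{MSE}(n)\le Cd\ln(d)\ln^2(n)/n$.*

*(c) If $h$ is monotone with values in $[0,1]$, then $\mathrm{MSE}(n)\le Cd\ln^2(n)/(\mu n)$.*

*Proof.* (a) Fix $j$, and let
$$\Delta=h(X_j+R_j)-h(X_j),\qquad\tilde\Delta=h(X_j-R_j)-h(X_j).$$
These variables have the same law, and $-\Delta\le\tilde\Delta$ by convexity. Hence $E(\Delta^2)\le2E((\Delta^+)^2)$. If $J$ is the maximizing index in $h(X'_j)$, then $\Delta\le R_j(J)$. As $J$ is a function of $X_j'$,
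$$E(\Delta^2)\le2E(\max_iq_i(X'_j)),\qquad\text{where }q_i(x)=E(R_j(i)^2\mid X'_j=x).$$

Given $\iota$, the pair $(R_j(i),X_j')$ is centered Gaussian. Thus
$$E(R_j(i)^2\mid X'_j=x,\iota)=v+(w^Tx)^2,$$
where $v\ge0$ and $w\in\mathbb R^d$ are functions of $\iota$, and $v+w^TVw=E(R_j(i)^2\mid\iota)$. Since $X'_j$ is independent of $\iota$, we obtain $q_i(x)$ by averaging this expression over $\iota$.

Let $k=\lceil\ln d\rceil$. As $E(g^{2k})\le k^k$, Minkowski's inequality and Lemma 5.1 give
$$\big(E(q_i(X)^k)\big)^{1/k}\le E(v+k\,w^TVw)\le\frac{kd}{j+1}.$$
Bounding $\max_iq_i^k$ by $\sum_iq_i^k$ and using $d^{1/k}\le e$, we get $E(\Delta^2)\le2ekd/(j+1)$.

Since $\sum_{j<n}(j+1)^{-1/2}\le2\sqrt n$, the $L^2$ norm of $\hat m_n-\hat m'_n$ is at most $2\sqrt{2ekd/n}$. By Theorem 3.1(a), that of $\hat m'_n-m$ is at most $\sqrt{2d/n}$. The claim follows because $(2\sqrt{2e}+\sqrt2)^2<37$.

(b) and (c) In case (b), it suffices to treat the complement of a box. Let $h^+_\eta(x)$ and $h^-_\eta(x)$ be the supremum and infimum of $h$ on $\{y:\|y-x\|_\infty\le\eta\}$. We first find $c_0$ and $A$ such that, for all $\eta>0$,
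$$c(h_\eta^\pm)\le c_0,\qquad E(h^+_\eta(X)-h^-_\eta(X))\le A\eta. \tag{5.2}$$

In case (b), the functions $h_\eta^\pm$ are indicators of complements of boxes. By Theorem 3.1(d), and by (5.1) applied to $(X,-X)$, we can take $c_0=2d$ and $A=2\sqrt{2\ln(2d)}+4$.

In case (c), $h^\pm_\eta(x)=h(x\pm\eta\mathbf 1)$ is monotone, so we can take $c_0=2d/\mu$. Let $p$ be a minimizer in the definition of $\mu$. The first-order optimality condition shows that each coordinate of $Vp$ is at least $\mu$. Therefore
$$h^+_\eta(x)-h^-_\eta(x)\le h(x+\eta Vp/\mu)-h(x-\eta Vp/\mu).$$
The means of the laws $N(\pm\eta Vp/\mu,V)$ are at Mahalanobis distance $2\eta/\sqrt\mu$. The total variation distance between these laws is thus at most $2\eta/\sqrt{2\pi\mu}$, and we can take $A=\mu^{-1/2}$.

Now let $L=\ln(2dn^2)\le4\ln n$. Split $\{0,\dots,n-1\}$ into the blocks $I_k=\{j<n:2^k\le j+1<2^{k+1}\}$, and set $\eta_k=22L\sqrt{d/2^k}$. By Lemma 5.1, outside an event of probability at most $1/n$,
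$$|h(X_j)-h(X'_j)|\le(h^+_{\eta_k}-h^-_{\eta_k})(X'_j)\qquad\text{for all }k\text{ and }j\in I_k.$$
By (5.2), stationarity and Lemma 2.2, the sum of the right-hand side over $I_k$ has $L^2$ norm at most
$$2^kA\eta_k+2\sqrt{2^kc_0}=2^{k/2}(22AL\sqrt d+2\sqrt{c_0}).$$
The sum of $2^{k/2}$ over $2^k\le n$ is at most $4\sqrt n$. On the exceptional event, $|\hat m_n-\hat m_n'|\le1$. Adding the error of $\hat m'_n$, we conclude that
$$\sqrt{n\,\mathrm{MSE}(n)}\le88AL\sqrt d+9\sqrt{c_0}+1.$$
Substituting the values of $A$ and $c_0$ gives (b) and (c). $\square$

### 5.1 Tightness of the bound for the maximum

Theorem 3.1 has no logarithmic factor, but the one in Theorem 5.1(a) cannot be removed. Let $h(x)=\max_ix_i$, $d\ge3$ and $t=n/d\ge\ln d$. Take
$$V=(1-\epsilon)\mathbf 1\mathbf 1^T+\epsilon I,\qquad\epsilon=\alpha/t,$$
where $\alpha\in(0,1)$ is an absolute constant chosen below. Then $m$ is $\sqrt\epsilon$ times the expected maximum of $d$ independent standard Gaussian variables. So $m\ge c_1\sqrt{\epsilon\ln d}$ for an absolute constant $c_1>0$.

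Write $X_j=VW_j$, with $W_j=\sum_{l<j}(g_l-X_l(i_l))e_{i_l}$. For $l\ge1$, we have $X_l(i_{l-1})=g_{l-1}$ and $\mathrm{Cov}(X_l\mid\iota)\le V$. Hence, given $\iota$, the variable $X_l(i_l)-g_{l-1}$ has standard deviation at most $\sqrt{2\epsilon}$. This also holds for $l=0$ if we set $g_{-1}=0$.

Let $M$ be the largest number of occurrences of an index among $i_0,\dots,i_{n-1}$. Given $\iota$, and for $j\le n$, each coordinate of $W_j$ is then centered Gaussian with standard deviation at most $2\sqrt M+M\sqrt{2\epsilon}$. Moreover, $e^{E(M)}\le E(e^M)\le de^{(e-1)t}$, so $E(M)\le3t$. Since $\mathbf 1^TW_j$ is centered,
$$E(h(X_j))=\epsilon E(\max_iW_j(i))\le\epsilon\sqrt{2\ln d}\,(2\sqrt{3t}+3t\sqrt{2\epsilon})=(\sqrt{24\alpha}+6\alpha)\sqrt{\epsilon\ln d}.$$
Choose $\alpha$ so that $\sqrt{24\alpha}+6\alpha\le c_1/2$. The squared bias alone then gives
$$\mathrm{MSE}(n)\ge\frac{c_1^2\alpha}4\cdot\frac{d\ln d}n.$$
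Thus, for all $n\ge d\ln d$, the worst case of $\mathrm{MSE}(n)$ over $V$ is $\Theta(d\ln(d)/n)$. The lower bound persists if a burn-in period is discarded.

## 6 Examples

Assume that an entry of $V$ can be evaluated in $O(1)$ time, and $h$ in $O(d)$ time. Let $\epsilon\in(0,1/2)$ be the desired root mean square error.

### 6.1 A basket option

Let
$$h(x)=\Big(d^{-1}\sum_{i=1}^de^{\sigma_ix_i-\sigma_i^2/2}-K\Big)^+,$$
where $0\le\sigma_i\le\sigma$ and $\sigma$ does not depend on $d$. Then $E(\|\nabla h(X)\|^2)\le e^{\sigma^2}/d$, and Theorem 3.1(a) gives $c(h)\le2e^{\sigma^2}$ for every $V$. The bound in Kahalé (2019) is $O(d)$.

If $X_0'$ is drawn by Cholesky factorization, $\hat m'_n$ is unbiased and reaches error $\epsilon$ in $O(d^3+d\epsilon^{-2})$ time. Standard Monte Carlo takes $\Theta(d^3+d^2\epsilon^{-2})$ time when $\Sigma=\Theta(1)$. Kahalé (2023) obtains $O(d^3+d\epsilon^{-2})$ under the assumption that $\lambda_i=O(i^{\gamma}\lambda_1)$ for some $\gamma<-2$, where the eigenvalues are in decreasing order. No such assumption is needed here.

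### 6.2 Maxima and multivariate normal probabilities

By Theorem 5.1, the chain started at $0$ estimates the expected maximum of $X$ in $O(d^2\ln(d)\epsilon^{-2})$ time. It estimates the probability of any box in $O(d^2\ln(d)\ln^2(d/\epsilon)\epsilon^{-2})$ time. Both bounds are uniform in $V$, and the storage is $O(d)$. Kahalé (2019) obtains nearly quadratic time for the maximum and for orthants when $\lambda$ is bounded below.

### 6.3 Spatial fields

Let $s_1,\dots,s_d$ be distinct sites in a fixed bounded region of $\mathbb R^2$, and let
$$V_{ik}=\exp(-(\|s_i-s_k\|/r)^\vartheta),\qquad r>0,\quad0<\vartheta\le2.$$
If two sites are at distance $\delta$, then $\lambda\le(\delta/r)^\vartheta$. In contrast, $\lambda_+=1$, and $\mu$ is bounded below by a positive constant that does not depend on the sites.

The fraction of sites at which the field exceeds a given level is monotone. So is the indicator that these sites connect two sides of the region in a given graph. All such functions have autocorrelation time at most $2d-1$. They satisfy (4.2) with $N=n/(8d)$, and $\mathrm{MSE}(n)=O(d\ln^2(n)/n)$.

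## 7 Conclusion

The chain (1.1) can mix arbitrarily slowly and still produce the equivalent of one independent sample every $O(d)$ steps. We have proved this for maxima and exceedance events under arbitrary correlations, and for all monotone functions under non-negative correlations. For monotone functions and general $V$, the quantity $\lambda_+$ replaces $\lambda$ in both the worst-case autocorrelation time and the Chernoff bound. We have not determined whether the logarithmic factors in Theorem 5.1(b) and (c) are optimal, or whether (4.2) holds for all boxes and all $V$ with $N$ proportional to $n/d$.

## A Proof of Lemma 3.2

Let $p=\Pr(g>u)$, $\nu=E(g-u\mid g>u)$ and $v=\mathrm{Var}(g\mid g>u)$. Then $\mathrm{Var}((g-u)^+)=pv+p(1-p)\nu^2$, so we must show that $(1-p)\nu^2\le3v$.

Suppose that $u\ge0$. The conditional density of $g-u$ is decreasing on $(0,\infty)$. It is therefore a mixture of uniform densities on intervals $(0,Y)$, with $Y$ random. Hence
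$$v+\nu^2=E(Y^2)/3\ge(E(Y))^2/3=4\nu^2/3,$$
which gives $\nu^2\le3v$.

Suppose now that $u<0$. The function $H(u)=E(g\mid g>u)$ is the hazard rate of $g$, which is increasing and convex (Sampford 1953). Since $v=1-H'(u)$, we have $v\ge1-H'(0)=1-2/\pi>1/3$. Also, $\nu\le H(0)+|u|\le0.8+|u|$ and $1-p\le e^{-u^2/2}/2$. On $[0,\infty)$, the function $(x+0.8)^2e^{-x^2/2}$ is maximal where $x(x+0.8)=2$, and its value there is less than $1.98$. Thus $(1-p)\nu^2\le1\le3v$. $\square$

## B Proof of Lemma 4.1

Since $\mathcal E_i(\psi)=\langle\psi,\psi\rangle-\langle\Pi_i\psi,\Pi_i\psi\rangle$, replacing $\psi$ with $|\psi|$ does not increase $\mathcal E(\psi)$. Both sides of the inequality are homogeneous of degree two and continuous on $L^2$. We may therefore assume that $\psi$ lies between two positive constants and that $\langle\psi,\psi\rangle=1$.

Consider the continuous martingales
$$F_t=S_t(\psi^2)(B_t),\qquad G^i_t=S_t((\Pi_i\psi)^2)(B_t),\qquad K_t=S_t(e^{\theta h})(B_t).$$
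Each lies between two positive constants. We have
$$dF_t=F_t\,b_t^TdB_t,\qquad dG^i_t=G^i_t\,(b^i_t)^TdB_t,\qquad dK_t=K_t\,a_t^TdB_t,$$
where $b_t$, $b^i_t$ and $a_t$ are the gradients at $B_t$ of the logarithms of the three smoothed functions. By (2.2), these integrands are square-integrable over time and the probability space. All stochastic integrals below are thus true martingales.

Let $Q$ be the probability measure with density $F_1$, and let $\beta_t=Vb_t$. By Girsanov's theorem, $B_t-\int_0^t\beta_s\,ds$ is a $Q$-Brownian motion with covariance $tV$. We first bound the drift $\beta$ up to a stopping time.

As $S_t((\Pi_i\psi)^2)$ is constant in the direction $Ve_i$, we have $e_i^TVb^i_t=0$. By Itô's formula and (2.1), the process $Z^i_t=(\sqrt{F_t}-\sqrt{G^i_t})^2$ has drift
$$\frac14\sqrt{F_tG^i_t}\,(b_t-b_t^i)^TV(b_t-b_t^i)\ge\frac14\sqrt{F_tG^i_t}\,\beta_t(i)^2.$$
So $Z^i$ is a bounded non-negative submartingale. As $E(Z^i_1)=\mathcal E_i(\psi)$,
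$$E\int_0^1\sqrt{F_tG_t^i}\,\beta_t(i)^2dt\le4\mathcal E_i(\psi). \tag{B.1}$$

Let $\tau$ be the first time at which $G^i_t\le F_t/4$ for some $i$, with $\tau=1$ if there is no such time. On $\{\tau<1\}$, we have $F_\tau\le4\sum_iZ^i_\tau$. By optional stopping,
$$Q(\tau<1)=E(F_\tau1_{\{\tau<1\}})\le4\mathcal E(\psi). \tag{B.2}$$
For $t<\tau$, we have $F_t\le2\sqrt{F_tG^i_t}$ for every $i$. Hence, by (B.1),
$$E_Q\int_0^\tau\|\beta_t\|^2dt=E\int_0^\tau F_t\|\beta_t\|^2dt\le8\mathcal E(\psi). \tag{B.3}$$

We now use monotonicity. The coordinates of $a_t$ are all non-negative if $\theta\ge0$, and all non-positive if $\theta\le0$. In both cases, $a_t^TVa_t\ge\lambda_+\|a_t\|^2$. The drift of $\ln K_t$ under $Q$ therefore satisfies
$$a_t^T\beta_t-\frac12a_t^TVa_t\le\|a_t\|\,\|\beta_t\|-\frac{\lambda_+}2\|a_t\|^2\le\frac{\|\beta_t\|^2}{2\lambda_+}.$$
Since $\ln K_0=\Lambda$, (B.3) gives $E_Q(\ln K_\tau)\le\Lambda+4\mathcal E(\psi)/\lambda_+$.

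Finally, $\ln K_t$ stays between $0$ and $\theta$, so $\ln K_1-\ln K_\tau\le1_{\{\tau<1\}}$. By (B.2),
$$\langle\psi,\theta h\psi\rangle=E_Q(\ln K_1)\le\Lambda+\frac4{\lambda_+}\mathcal E(\psi)+4\mathcal E(\psi).$$
The lemma follows because $\lambda_+\le1$. $\square$

## C Proof of Lemma 5.1

By (1.1), $R_{j+1}=(I-Ve_{i_j}e_{i_j}^T)R_j$, and $R_0\sim N(0,V)$. Define
$$w_0=e_i,\qquad w_{j+1}=(I-e_{i_j}e_{i_j}^TV)w_j,\qquad s_j=w_j^TVw_j.$$
Reversing the order of $i_0,\dots,i_{n-1}$ shows that $\mathrm{Var}(R_n(i)\mid\iota)$ has the same law as $s_n$.

Consider one step. Write $w=w_j$, $s=s_j$ and $r=Vw$, and denote increments by $\Delta$. If $i_j=k$, then
$$\Delta s=-r(k)^2,\qquad\Delta\|w\|^2=-2w(k)r(k)+r(k)^2. \tag{C.1}$$
Thus $(s_j)$ is non-increasing, with $s_0=1$. As $w^Tr=s$, the conditional mean increment of $\|w\|^2+s$ is $-2s/d$. This non-negative process starts at $2$, so $\sum_{j\ge0}E(s_j)\le d$. Hence $E(s_n)\le d/(n+1)$, which is the first claim.

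For the second claim, set
$$\rho_j=\sqrt{1+\|w_j\|^2/L},\qquad U_j=L(\rho_j+5s_j).$$
In the step under consideration, write $\rho=\rho_j$, $y=w/(\rho\sqrt L)$ and $z=\sqrt L\,r$. Then $\|y\|\le1$ and $y^Tz=s/\rho\in[0,1]$. By (C.1), concavity of the square root, and the inequalities $\rho\ge1$ and $L\ge1$,
$$\Delta U\le\frac{-2w(k)r(k)+r(k)^2}{2\rho}-5Lr(k)^2\le-y_kz_k-4z_k^2.$$
We show that
$$\sum_{k=1}^d\big(e^{-y_kz_k-4z_k^2}-1\big)\le-\frac s{4\rho}. \tag{C.2}$$
If $|z_k|\le1/2$ for all $k$, apply the inequality $e^{x-x^2}\le1+x$, valid for $x\ge-1/2$, with $x=-y_kz_k$. It bounds the sum by $-y^Tz=-s/\rho$. Otherwise, one term is at most $e^{-1/2}-1$, and the others add up to at most $\sum_k(e^{y_k^2/16}-1)\le e^{1/16}-1$. The total is then less than $-1/4$. This proves (C.2).

Since $k$ is uniform, (C.2) implies that
$$\exp\Big(U_j+\sum_{l<j}\frac{s_l}{4d\rho_l}\Big)$$
is a supermartingale. Its initial value is at most $e^{7L}$. By the maximal inequality for non-negative supermartingales, with probability at least $1-e^{-L}$ it never exceeds $e^{8L}$. On this event, $\rho_j\le8$ for all $j$ and, as $U_j\ge L$, we have $\sum_ls_l/\rho_l\le28dL$. Therefore $(n+1)s_n\le\sum_ls_l\le224dL$.

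Given $\iota$, the variable $R_n(i)$ is centered Gaussian, and $\Pr(|g|>\sqrt{2L})\le e^{-L}$. Hence
$$\Pr\Big(R_n(i)^2>\frac{448dL^2}{n+1}\Big)\le2e^{-L}.$$
As $448<22^2$, a union bound over $i$ completes the proof. $\square$
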